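# What Is the Magnitude of Information Worth in Apple Tasting? Tight Trade-offs against the Bayes-Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In apple tasting, a classifier sees the label of an item only when it predicts class 1. Grant and Leslie (2021) bound the Bayesian regret of Thompson Sampling for a logistic version of this problem by $\tilde O(\sqrt{dT})$. They also argue that, when contexts vary, a policy should respond to how informative each item is. We determine how much this can achieve. We ask for regret at most $\rho\cdot OPT+R$ on every context sequence, where $OPT$ is the Bayes-optimal regret for that sequence. Thompson Sampling and both of their versions of Information Directed Sampling need $R=\Omega(\sqrt T)$, even for $\rho$ close to $\sqrt T$. For finitely supported priors we show that the best possible $R$ is $\sqrt T\rho^{-1/3}$, up to logarithmic factors, so the optimal competitive ratio is $\tilde\Theta(T^{3/8})$. The lower bound builds a cascade in which a small informational advantage grows doubly exponentially at almost no cost. A one-line change to Information Directed Sampling matches it. In fixed dimension, the answers are $\sqrt T/\rho$ and $\tilde\Theta(T^{1/4})$.

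**Keywords:** Apple Tasting, Bayesian Regret, Information Directed Sampling, Competitive Analysis, Lower Bounds

## 1 Introduction

An inspector who learns the quality of a product only by testing it has two reasons to run a test. The product may be faulty, or the result may help with later products. The value of the second reason depends on products that have not yet arrived, and a test that is declined cannot be run later.

Worst-case regret bounds hide this difficulty. Thompson Sampling (TS) never tests a product when it knows that testing is the worse action, yet its worst-case regret is nearly optimal. Grant and Leslie (2021, Remark 1) found a related feature of Information Directed Sampling (IDS): in apple tasting, the magnitude of the information gain cancels from its decision rule. They regard this as a defect in contextual problems, and recommend a tunable variant in which the magnitude survives.

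This paper asks how far any policy can improve on their $\sqrt T$ guarantee on those context sequences where an improvement is possible.

### 1.1 Logistic Contextual Apple Tasting

A parameter $\theta^*$ is drawn from a known prior $\pi_0$ on the Euclidean unit ball of $\mathbb R^d$. A sequence of contexts $\mathbf x=(x_1,\dots,x_T)$ with $\|x_t\|_\infty\le x_{\max}$ is fixed in advance, independently of $\theta^*$. In round $t$ the learner sees $x_t$ and either *tastes* ($A_t=1$) or *passes* ($A_t=0$). Tasting reveals a class $C_t\sim Bernoulli(\sigma(x_t^\top\theta^*))$, where $\sigma$ is the logistic function. Passing reveals nothing.

We take the two kinds of error to be equally costly, which is $l_{01}-l_{11}=1$ in the notation of Grant and Leslie. The expected loss of passing minus that of tasting is then the *gain*
$$g_t(\theta)=2\sigma(x_t^\top\theta)-1.$$
This is also the mean of the *label* $Y_t=2C_t-1\in\{-1,1\}$. The two actions have regrets $\ell_t(0,\theta)=g_t(\theta)^+$ and $\ell_t(1,\theta)=g_t(\theta)^-$. The Bayesian regret of a possibly randomised policy $\varphi$ is
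$$BR(\mathbf x,\varphi)=\mathbb E\sum_{t=1}^T\ell_t(A_t,\theta^*).$$
Policies know $T$ and $\pi_0$.

Let $\pi_t$ be the posterior after round $t$, and let $\mathrm{kl}(g,g')$ be the Kullback–Leibler divergence between labels with means $g$ and $g'$. The posterior mean gain, expected regrets and information gain are
$$\bar g_t=\int g_t\,d\pi_{t-1},\qquad \Delta_t(a)=\int\ell_t(a,\cdot)\,d\pi_{t-1},\qquad I_t=\int\mathrm{kl}(g_t,\bar g_t)\,d\pi_{t-1}.$$
Grant and Leslie study three policies, which we consider with exact posteriors.

- *TS* tastes with the posterior probability that tasting is optimal.
- *Traditional IDS* tastes surely if $\Delta_t(1)\le2\Delta_t(0)$, and otherwise with probability $\Delta_t(0)/(\Delta_t(1)-\Delta_t(0))$.
- *Tunable IDS* tastes with the probability $p$ that minimises $\big((1-p)\Delta_t(0)+p\Delta_t(1)\big)^2-\lambda pI_t$.

### 1.2 The Bayes-Optimal Benchmark

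Let $OPT(\mathbf x)=\inf_\varphi BR(\mathbf x,\varphi)$. This is the regret of the best learner who knows the contexts in advance but must still learn $\theta^*$ by tasting. For $\rho\ge1$, define the *excess regret* and the *competitive ratio* by
$$\mathcal E_\rho(\varphi)=\sup_{\mathbf x}\{BR(\mathbf x,\varphi)-\rho\,OPT(\mathbf x)\},\qquad CR(\varphi)=\sup_{\mathbf x}\frac{BR(\mathbf x,\varphi)}{1+OPT(\mathbf x)}.$$
Thus $CR(\varphi)\le\rho$ if and only if $\mathcal E_\rho(\varphi)\le\rho$. A worst-case regret bound gives $\mathcal E_\rho=\tilde O(\sqrt T)$ for all $\rho$. Our question is how quickly the excess regret can fall as $\rho$ grows.

### 1.3 Related Literature

Apple tasting is due to Helmbold et al. (2000), and Raman et al. (2024) give its minimax rates for general hypothesis classes. Building on Russo and Van Roy (2016), Neu et al. (2022) bound the Bayesian regret of TS in contextual bandits for both finite and logistic models. Chu et al. (2011) and Li et al. (2019) give lower bounds for linear contextual bandits. These results concern worst-case regret and do not compare a policy with $OPT(\mathbf x)$.

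IDS and its tunable variant come from Russo and Van Roy (2018). The work closest to ours, after Grant and Leslie, is by Kirschner et al. (2020) and Hao et al. (2022). They show that IDS can undervalue information that is useful in other contexts, and they correct this when contexts are i.i.d. from a known distribution. Our example against TS and traditional IDS follows the idea of Example 1 of Hao et al. (2022). For arbitrary context sequences there is no distribution to exploit, and our main lower bound applies to every policy.

Comparisons with the Bayes-optimal policy have been made in other settings. Sellke and Valiant (2026) prove that TS is 2-competitive for the number of mistakes in bandits with independent arms. Ma and Tzamos (2023) obtain constant ratios for deciding when to stop buying information. Qu et al. (2025) show that a wrongly scaled regulariser in a squared-regret objective can halt learning, which is also how tunable IDS fails for small $\lambda$. We know of no earlier determination of the trade-off between $\rho$ and $\mathcal E_\rho$.

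### 1.4 Motivations and Contributions

The advice to use the magnitude of information leaves open how to use it and what it can achieve. We answer both questions.

- We construct a prior on $\tilde O(\rho^2)$ points for which every policy has $\mathcal E_\rho=\tilde\Omega(\sqrt T\rho^{-1/3})$ (Theorem 1).
- We match this for every finitely supported prior, up to a factor logarithmic in the size of the support. The policy follows traditional IDS but also buys any label whose information is cheap enough (Theorem 2).
- We show that the optimal order in fixed dimension is $\sqrt T/\rho$. TS and both variants of IDS remain at $\sqrt T$, whatever the value of $\lambda$ (Theorems 3 and 4).

Ignoring logarithmic factors, the results are as follows.

| | Excess regret | Competitive ratio |
|---|---|---|
| TS, traditional IDS, tunable IDS | at least $\sqrt T$ | at least $T^{1/2}$ |
| Best policy, finitely supported priors | $\sqrt T\rho^{-1/3}$ | $T^{3/8}$ |
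| Best policy, fixed dimension | $\sqrt T\rho^{-1}$ | $T^{1/4}$ |

Section 2 gives the main lower bound, Section 3 the matching policy, and Section 4 the results for fixed dimension. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They are absolute unless stated otherwise. All lower bounds assume $x_{\max}\ge\log3$.

## 2 Excess Regret of Arbitrary Policies

**Theorem 1.** *Let $\rho\ge1$ and $T\ge C\rho^2\log^3(2\rho)$. There is a prior on the coordinate vectors of $\mathbb R^d$, with $d\le C\rho^2\log^2(2\rho)$, under which every policy $\varphi$ satisfies*
$$\mathcal E_\rho(\varphi)\ \ge\ \frac{c\sqrt T}{\rho^{1/3}\log^2(2\rho)}.$$

The following informal calculation explains the exponent. Suppose the learner will spend at most $R$ on information that may prove useless. Suppose also that a rival, who knows the contexts, has ruled out one event of prior probability $q$ that the learner has not.

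Now offer $1/q'$ blocks of $q'T$ rounds, each of which tests a new event of probability $q'$. Attach to each block a toll of $(q'T)^{-1/2}$ per tasting, payable only if a designated old event occurs. This toll is too small to detect. The rival tastes, free of toll, the block attached to the event it has ruled out. The learner cannot tell which block matters, and tasting all of them costs $q\sqrt{T/q'}$.

The rival's advantage can therefore grow from $q$ to $q'=q^2T/R^2$. Started just above the fixed point $R^2/T$, it reaches constant order in doubly logarithmically many stages, and it is then worth $\sqrt T$. The first advantage costs the rival $qR=R^3/T$. Setting $\rho R^3/T=\sqrt T$ gives the rate.

### 2.1 Preliminaries

We call the coordinate vectors $e_1,\dots,e_d$ *hypotheses*. Any table of gains $g_t(e_i)\in[-\frac12,\frac12]$ is realised by the admissible contexts
$$x_{t,i}=\log\frac{1+g_t(e_i)}{1-g_t(e_i)},$$
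so we specify context sequences through their gains. Since $\partial_g^2\,\mathrm{kl}(g,g')=1/(1-g^2)$, we have
$$\mathrm{kl}(g,g')\ge\tfrac12(g-g')^2,\qquad\text{and}\qquad \mathrm{kl}(g,g')\le(g-g')^2\ \text{ if }|g|,|g'|\le\tfrac12.\tag{1}$$

Both main proofs use the following Hellinger-type maximal inequality, proved in Appendix A.

**Proposition 1.** *Let $L_1,\dots,L_T$ be positive and adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[L_t\mid\mathcal F_{t-1}]=1$. Then $Z_t=\prod_{s\le t}L_s$ satisfies*
$$\mathbb P\Big(\min_{t\le T}Z_t\le\tfrac14\Big)\le6\sum_{t=1}^T\mathbb E[L_t\log L_t].$$

In our applications each factor is either $1$ or of the form $L=(1+gY)/(1+g'Y)$, where $Y$ is a label with mean $g'$. In the second case $\mathbb E[L\log L]=\mathrm{kl}(g,g')$.

### 2.2 Proof of Theorem 1

**Parameters.** Let $J$ be the least integer with $2^{3J/2}\ge2^{16}\rho$, so that $J\ge11$. Put
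$$M=2^J,\quad K=\lceil\log_2J\rceil,\quad\Lambda=256J,\quad n=\Lambda M^3,\quad d=(K+1)n,$$
$$m=\lfloor T/(2d)\rfloor,\qquad\delta=\sqrt{\Lambda/m},\qquad b=1/(8\sqrt T).$$
The bound on $d$ in the theorem holds. The assumption on $T$ ensures $T\ge8\Lambda d$, so $\delta\le\frac12$.

For $0\le k\le K$ let $M_k=2^{\max(J-2^k,\,0)}$. Then
$$M_0=M/2,\qquad M_K=1,\qquad M_{k-1}^2/M\le M_k\le M_{k-1}\quad(1\le k\le K).\tag{2}$$

**The prior.** Divide the $d$ hypotheses into *levels* $0,\dots,K$, each of size $n$. Level $K$ has prior mass $\frac12$, and each other level has mass $\frac1{2K}$. The prior is uniform within each level. Divide level $k$ into $M_k$ *cells* of equal size, denoted $(k,i)$ for $i\in[M_k]$.

**Guards.** Let $\phi_k:[M_k]\to[M_{k-1}]$, for $1\le k\le K$, be independent uniformly random injections. Each hypothesis $v$ has a set $G(v)$ of *guards*:

- if $v$ is in level $0$, then $G(v)$ is level $K$;
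- if $v$ is in cell $(k,i)$ with $k\ge1$, then $G(v)$ is cell $(k-1,\phi_k(i))$.

A hypothesis guards members of at most one level. A guard for level $k$ guards exactly $w_k$ hypotheses, where $w_0=n$ and $w_k=n/M_k$ for $k\ge1$. Define *tolls*
$$a_0=\frac1{K\sqrt{Mnm}},\qquad a_k=\sqrt{\frac{M_k}{nm}}\quad(k\ge1).$$
For every $k$ and every $v$ in level $k$, these definitions and (2) give
$$a_k^2w_k\le\frac1m\le\frac{\delta^2}{16},\qquad a_k\,\pi_0(G(v))\ge\frac1{2K\sqrt{Mnm}}.\tag{3}$$

**The contexts.** The sequence begins with *stages* $0,\dots,K$, in that order. Stage $k$ consists of one *probe* of each hypothesis $v$ in level $k$, in a fixed order. The probe of $v$ lasts $m$ rounds and has gains
$$g_t(u)=\begin{cases}-\delta,&u=v,\\-a_k,&u\in G(v),\\0,&\text{otherwise.}\end{cases}$$
The stages occupy $dm\le T/2$ rounds. The remaining rounds form the *ending*, of which there are two versions.

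- In $\mathbf x^0_\phi$, all gains in the ending are zero.
- In $\mathbf x^1_\phi$, they are $b$ on level $K$ and $-b$ elsewhere.

No gain in $\mathbf x^0_\phi$ is positive, so $OPT(\mathbf x^0_\phi)=0$. On $\mathbf x^1_\phi$, a policy that knows $\phi$ need only examine one cell in each level. This gives the next proposition, proved in Appendix B.

**Proposition 2.** *For every $\phi$, $OPT(\mathbf x^1_\phi)\le5\sqrt TM^{-3/2}$. In particular, $\rho\,OPT(\mathbf x_\phi^1)\le2^{-13}\sqrt T$.*

Now fix a policy $\varphi$ and either ending. Let $\mathbb P^\circ$ be the law under which $\phi$ is random as above and all labels are independent fair signs. When $\theta^*=u$, the first $t$ rounds have density
$$\prod_{s\le t}\big(1+A_sg_s(u)Y_s\big)$$
with respect to $\mathbb P^\circ$. Split this into three running products: the *probe product* over the probe of $u$, the *guard product* over the rounds in which $u$ is a guard, and the *ending product*.

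A product *fails* when it first falls to $\frac14$ or below. We call $u$ *live* in round $t$ if none of its three products has failed in an earlier round. The density of a live hypothesis is at least $1/64$, so
$$\mathbb E_\phi BR(\mathbf x^j_\phi,\varphi)\ge\frac1{64}\,\mathbb E^\circ\sum_t\sum_u\pi_0(u)\,\ell_t(A_t,u)\,\mathbb I\{u\text{ is live in round }t\},\qquad j=0,1.\tag{4}$$

Let $\nu(u,v)$ count the rounds in the probe of $v$ in which the learner tastes and $u$ is live. Let $\nu_k$ be its expectation under $\mathbb P^\circ$, averaged uniformly over $v$ in level $k$ and $u\in G(v)$. Put
$$S=\delta^2\sum_{k=0}^K\nu_k.$$
The two sequences agree until the ending, so $S$ is the same for both. The following proposition, proved in Appendix C, says that a learner who does not know $\phi$ gets no amplification from the cascade.

**Proposition 3.** *On $\mathbf x^1_\phi$, in every round, the hypotheses that are not live have $\mathbb P^\circ$-expected prior mass at most $18S+3/32$.*

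Suppose first that $S\le1/144$, so that this mass is at most $\frac14$. In each round of the ending, either action has regret $b$ on a set of prior mass $\frac12$. By (4),
$$\mathbb E_\phi BR(\mathbf x^1_\phi,\varphi)\ge\frac1{64}\cdot\frac T2\cdot\frac b4=2^{-12}\sqrt T.$$
Proposition 2 then gives $\mathcal E_\rho(\varphi)\ge2^{-13}\sqrt T$.

Suppose instead that $S>1/144$. Keeping only the tolls in (4) and using (3),
$$\mathcal E_\rho(\varphi)\ge\mathbb E_\phi BR(\mathbf x^0_\phi,\varphi)\ge\frac1{64}\sum_{k=0}^K\frac{n\,\nu_k}{2K\sqrt{Mnm}}=\frac{S}{128K\Lambda}\sqrt{\frac{nm}M}.$$
We have $nm\ge T/(4(K+1))$, $M\le C\rho^{2/3}$ and $K\sqrt{K+1}\,\Lambda\le C\log^2(2\rho)$. The theorem follows in both cases. $\square$

**Remark 1.** Assumption 1 of Grant and Leslie (2021) requires TS to taste frequently. Imposing it does not change Theorem 1 beyond constants. After each round, insert a round with gain $\frac12$ under every hypothesis. TS tastes in all the inserted rounds, their labels are independent of $\theta^*$, and $OPT$ is unchanged.

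## 3 Priced Information Directed Sampling

The matching policy keeps traditional IDS as a minimum level of exploration. It also has an *allowance* $h_t\ge0$, determined by the history and the current context, which it is willing to pay for the current label.

> **Algorithm 1: Priced IDS**
>
> For $t=1,\dots,T$:
>
> 1. Receive $x_t$, and compute $\Delta_t(0)$, $\Delta_t(1)$ and $h_t$.
> 2. If $\Delta_t(1)\le h_t$, taste. We call such a round *forced*.
> 3. Otherwise, act as traditional IDS.
> 4. Update the posterior if a label was observed.

**Theorem 2.** *Let $\pi_0$ be supported on $N$ points, let $H=2+\log N$, and let $0<R\le\sqrt{TH}$. On every context sequence, Priced IDS with $h_t=R\,(I_t/H+1/T)$ satisfies*
$$BR(\mathbf x,\varphi)\le\min\Big\{4\sqrt{TH},\ \ 3R+\frac{1000\,T^{3/2}H^{5/2}}{R^3}\,OPT(\mathbf x)\Big\}.$$
*In particular, the choice $R=\min\{\sqrt{TH},\,10H^{5/6}\sqrt T\rho^{-1/3}\}$ gives*
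$$\mathcal E_\rho(\varphi)\le40H^{5/6}\sqrt T\rho^{-1/3}.$$

For the prior of Theorem 1 we have $H=O(\log(2\rho))$, so the two bounds agree up to a power of $\log(2\rho)$. The theorem does not involve $d$ or $x_{\max}$, and the usual worst-case guarantee is retained.

### 3.1 Preliminaries

This subsection applies to any allowance. Let $p_t$ be the probability of tasting in round $t$. Put $r_t=0$ in forced rounds. In other rounds let $r_t$ be the posterior expected regret, which the formula for traditional IDS shows to be
$$r_t=\min\{\Delta_t(1),2\Delta_t(0)\}.$$
Then
$$BR(\mathbf x,\varphi)\le\mathbb E\sum_tA_th_t+\mathbb E\sum_tr_t.\tag{5}$$

For a set $W$ of parameters write $V_t(W)=\int_W(g_t-\bar g_t)^2d\pi_{t-1}$, and let $V_t$ be the full posterior variance of $g_t$. By (1), $V_t\le2I_t$. Since $\int|g_t|\,d\pi_{t-1}=\Delta_t(0)+\Delta_t(1)$ and $\bar g_t=\Delta_t(0)-\Delta_t(1)$, we also have $V_t\ge4\Delta_t(0)\Delta_t(1)$.

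In an unforced round, either $p_t=1$ and $r_t=\Delta_t(1)\le2\Delta_t(0)$, or $p_t\ge\Delta_t(0)/\Delta_t(1)$ and $r_t=2\Delta_t(0)$. Hence, in every round,
$$r_t\le2\min_a\Delta_t(a),\qquad r_t^2\le p_tV_t\le2p_tI_t.\tag{6}$$

Fix $\mathbf x$ and a rival policy with Bayesian regret $B$. We may take the rival to be deterministic, since a randomised policy is a mixture of deterministic ones. Run it alongside the learner, and call its actions $A'_t$. Let $\mathcal G_t$ be generated by all actions and all labels seen by either policy up to round $t$. The posterior $\pi_t$ still uses only the learner's observations.

Let $\mathbb P$ be the true law of this process. We define a second law $\mathbb Q$ by making one change. Whenever the rival tastes and the learner passes, the rival receives a *counterfeit* label. This label has a mean $\hat g_t\in(-1,1)$ computed from the learner's history, to be chosen later. On $\sigma(\theta^*)\vee\mathcal G_t$ we have $d\mathbb P/d\mathbb Q=Z_t(\theta^*)$, where
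$$Z_t(\theta)=\prod_{s\le t:\ A'_s=1,\ A_s=0}\frac{1+g_s(\theta)Y_s}{1+\hat g_sY_s}.$$
Define
$$W_t=\Big\{\theta:\min_{s\le t}Z_s(\theta)\le\tfrac14\Big\},\qquad\beta_t=\int_{W_{t-1}^c}\ell_t(A'_t,\theta)\,d\pi_{t-1}(\theta).$$
The set $W_t$ is $\mathcal G_t$-measurable. It contains the parameters against which the rival has seen private evidence.

**Proposition 4.** *Suppose that, for every prior on the support of $\pi_0$, the mutual information between $\theta^*$ and any history of at most $T$ rounds is at most $H$. Then:*

1. *The joint law of $\theta^*$ and the learner's history is the same under $\mathbb P$ and $\mathbb Q$. Under $\mathbb Q$, the law of $\theta^*$ given $\mathcal G_t$ is $\pi_t$.*
2. *$\mathbb E_{\mathbb Q}\sum_t\beta_t\le4B$.*
3. *For every $(\mathcal G_t)$-stopping time $\tau\le T$, $\ \mathbb E_{\mathbb Q}\sum_{t>\tau}r_t\le\mathbb Q(\tau<T)\sqrt{2TH}$.*

The proof is in Appendix D. By part 1, we may evaluate (5) under $\mathbb Q$.

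### 3.2 Proof of Theorem 2

Put
$$\kappa=R/H,\qquad\gamma=R/T,\qquad\eta=\kappa\gamma/8\le\tfrac18,$$
so that $h_t=\kappa I_t+\gamma$. The total information gain is at most $\log N\le H$. Therefore Proposition 4 applies, and $\mathbb E\sum_tA_th_t\le2R$. Taking $\tau=0$ in part 3 gives $BR\le2R+\sqrt{2TH}\le4\sqrt{TH}$.

For the second bound, take $\hat g_t=\bar g_t$ and
$$\tau=\min\{t:\pi_t(W_t)>\eta\}\wedge T,\qquad\epsilon=\mathbb Q(\theta^*\in W_\tau)=\mathbb E_{\mathbb Q}\,\pi_\tau(W_\tau).$$
The threshold $\eta$ plays the role of the fixed point of the cascade.

We first show that, until time $\tau$, the rival's private evidence cannot make a label much cheaper. For $a\in\{0,1\}$ we have $\ell_t(a,\theta)\le\Delta_t(a)+|g_t(\theta)-\bar g_t|$. For $t\le\tau$, the Cauchy–Schwarz inequality therefore gives
$$\int_{W_{t-1}}\ell_t(a,\theta)\,d\pi_{t-1}\le\eta\,\Delta_t(a)+\sqrt{\eta\,V_t(W_{t-1})}.\tag{7}$$
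In an unforced round,
$$\Delta_t(1)>\kappa I_t+\gamma\ge\sqrt{2\kappa\gamma V_t}=4\sqrt{\eta V_t}.$$
For $a=1$ the right side of (7) is then at most $\Delta_t(1)/2$. Consequently,
$$\beta_t\ge\tfrac12\Delta_t(1)\ge\tfrac12\kappa I_t\quad\text{in every unforced round }t\le\tau\text{ with }A'_t=1.\tag{8}$$

Apply Proposition 1 to $Z_{t\wedge\tau}(\theta^*)$ under $\mathbb Q$. The learner passes only in unforced rounds, so (8) and Proposition 4 give
$$\epsilon\le6\,\mathbb E_{\mathbb Q}\sum_{t\le\tau}A'_t(1-A_t)I_t\le\frac{48B}\kappa.\tag{9}$$
By Markov's inequality, $\mathbb Q(\tau<T)\le\epsilon/\eta$. The unforced rounds after $\tau$ thus contribute at most $\sqrt{2TH}\,\epsilon/\eta$.

Before $\tau$, the learner's regret can be charged either to the rival's regret or to learning within the small set $W_\tau$. Appendix E proves the resulting bound.

**Proposition 5.** $\ \mathbb E_{\mathbb Q}\sum_{t\le\tau}r_t\le16B+2\sqrt{2TH}\,\epsilon^{1/3}$.

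The weighted AM–GM inequality gives $\epsilon^{1/3}\le\frac13\epsilon/\eta+\frac23\sqrt\eta$. Substituting into (5),
$$BR(\mathbf x,\varphi)\le2R+\tfrac43\sqrt{2TH\eta}+16B+\tfrac53\sqrt{2TH}\,\frac\epsilon\eta.$$
Here $\sqrt{2TH\eta}=R/2$, and (9) gives $\epsilon/\eta\le384\,BTH^2/R^3$. Hence
$$BR(\mathbf x,\varphi)\le3R+\big(16+906\,T^{3/2}H^{5/2}R^{-3}\big)B.$$
Since $T^{3/2}H^{5/2}R^{-3}\ge1$, taking the infimum over rivals proves the second bound. For the stated choice of $R$, one of the two bounds gives $\mathcal E_\rho(\varphi)\le4R$. $\square$

## 4 Excess Regret in Fixed Dimension

The cascade uses a dimension that grows with $\rho$. With two hypotheses, a rent-or-buy argument gives a weaker lower bound for all policies. The same prior already defeats the three policies of Section 1.1.

**Theorem 3.** *Let $\pi_0$ be uniform on $\{e_1,e_2\}$, let $\rho\ge1$, and let $T\ge C\rho^2\log^2(2\rho)$.*

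1. *Every policy has $\mathcal E_\rho\ge c\sqrt T/(\rho\log(2\rho))$.*
2. *TS, traditional IDS, and tunable IDS with any $\lambda\ge0$ have $\mathcal E_\rho\ge\sqrt T/640$.*

Part 1 is tight in every fixed dimension. To attain it we measure information by leverage, in the spirit of Kirschner and Krause (2018). Let
$$\Sigma_t=d\,x_{\max}^2\,\mathrm{Id}+\sum_{s\le t}A_sx_sx_s^\top,\qquad\omega_t=x_t^\top\Sigma_{t-1}^{-1}x_t.$$

**Theorem 4.** *Let $16\le\rho\le\sqrt T$. There is a $\kappa>0$ such that, for every prior on the unit ball, Priced IDS with $h_t=\kappa\omega_t$ satisfies*
$$\mathcal E_\rho\le\frac{C\sqrt T\log^{7/2}T}{\rho},$$
*where $C$ depends only on $d$ and $x_{\max}$.*

These theorems are proved in Appendices F and G. Since $CR\le\rho$ is equivalent to $\mathcal E_\rho\le\rho$, setting each of our bounds equal to $\rho$ gives the competitive ratios.

**Corollary 1.** *The following hold for all sufficiently large $T$.*

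1. *Over all dimensions and all priors supported on at most $T$ points, the worst-case value of $\inf_\varphi CR(\varphi)$ lies between $cT^{3/8}\log^{-3/2}T$ and $CT^{3/8}\log^{5/8}T$.*
2. *For fixed $d\ge2$ and $x_{\max}$, its worst-case value over all priors lies between $cT^{1/4}\log^{-1/2}T$ and $CT^{1/4}\log^{7/4}T$, where $C$ depends on $d$ and $x_{\max}$.*
3. *Under the prior of Theorem 3, TS and both variants of IDS have $CR\ge c\sqrt T/\log T$.*

## 5 Conclusion

The magnitude of the information gain is valuable in apple tasting, as Grant and Leslie suggested. Used as a price alongside traditional IDS, it lowers the competitive ratio from $T^{1/2}$ to $T^{3/8}$ for finitely supported priors, and to $T^{1/4}$ in fixed dimension. No policy achieves smaller exponents. Tunable IDS obtains none of this improvement in the worst case, because a small $\lambda$ can halt learning and a large $\lambda$ pays too much for useless labels.

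Theorems 1 and 4 leave open how the trade-off changes as $d$ grows from a constant to about $\rho^2$. We have also not treated the dependence on unequal error costs, or the effect of approximating the posterior.

## Appendix A: Proof of Proposition 1

Let $\zeta$ be the first time that $|\sqrt{Z_t}-1|\ge\frac12$, or $T$ if there is no such time. Because $\mathbb E[L_t\mid\mathcal F_{t-1}]=1$,
$$\mathbb E\big[(\sqrt{Z_t}-1)^2-(\sqrt{Z_{t-1}}-1)^2\mid\mathcal F_{t-1}\big]=\sqrt{Z_{t-1}}\;\mathbb E\big[(\sqrt{L_t}-1)^2\mid\mathcal F_{t-1}\big].$$
For $t\le\zeta$ we have $\sqrt{Z_{t-1}}\le\frac32$. Also $(\sqrt L-1)^2\le L\log L-L+1$ for all $L>0$. Summing over $t\le\zeta$,
$$\tfrac14\,\mathbb P\Big(\min_tZ_t\le\tfrac14\Big)\le\mathbb E(\sqrt{Z_\zeta}-1)^2\le\tfrac32\sum_t\mathbb E[L_t\log L_t].\qquad\square$$

## Appendix B: Proof of Proposition 2

Put $i_K=1$ and $i_{k-1}=\phi_k(i_k)$. Say that a probe *signals* if the average of its $m$ labels is at most $-\delta/2$. Consider the following policy.

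- In stage $k$, it tastes throughout the probes of the hypotheses in cell $(k,i_k)$, and passes otherwise.
- Once it sees a signal, it passes until the ending.
- It tastes throughout the ending if it saw a signal in stage $K$, and passes otherwise.

Let $E$ be the event that the probe of $\theta^*$ signals and no other probe does, whether or not their labels are observed. The probe of $\theta^*$ has mean $-\delta$. By (3), every other probe has mean at least $-\delta/4$. Hoeffding's inequality and the bound $d\le M^5$ give
$$\mathbb P(E^c)\le d\,e^{-m\delta^2/32}=d\,e^{-8J}\le M^{-3/2}.$$

On $E$, the policy pays no toll in any stage $k\ge1$. Indeed, the probes it tastes there are guarded by cell $(k-1,i_{k-1})$, and if $\theta^*$ were in that cell it would already have stopped. Since level $K$ is a single cell, the policy also acts optimally in the ending.

Its regret on $E$ therefore comes only from the tolls in one cell of stage $0$ and from the probe of $\theta^*$. These contribute at most
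$$a_0\frac{2nm}M\le2\sqrt TM^{-3/2}\qquad\text{and}\qquad\delta m\le\sqrt{\Lambda T/n}=\sqrt TM^{-3/2}.$$

Finally, (3) gives $a_kw_km\le\sqrt{w_km}\le\sqrt T$. So every action sequence has regret at most $\sqrt T+\delta m+bT\le2\sqrt T$, and $E^c$ contributes at most $2\sqrt TM^{-3/2}$. Adding the three terms proves the first claim. The second follows from $M^{3/2}\ge2^{16}\rho$. $\square$

## Appendix C: Proof of Proposition 3

All probabilities are under $\mathbb P^\circ$. Fix $k$. Given $\phi$, and independently of the run, draw $v$ uniformly from level $k$ and $u$ uniformly from $G(v)$. Equivalently, $u$ is uniform among the guards for level $k$, and $v$ is uniform among the $w_k$ hypotheses that it guards.

Let $\xi_k$ be the probability that the probe product of $v$ fails, and put $\xi_{-1}=0$. Let $\chi_k$ be the probability that the guard product of $u$ fails in a round in which $u$ is live.

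Being live is a predictable event, and a hypothesis never becomes live again. We may therefore apply Proposition 1 to a product restricted to the rounds in which $u$ is live. For the guard product of $u$, using (1) and (3), this gives
$$\chi_k\le6a_k^2w_k\nu_k\le6\delta^2\nu_k.$$

If the probe product of $v$ fails, then one of the following events occurs.

1. It fails in a round in which $u$ is live. By Proposition 1 and (1), this has probability at most $6\delta^2\nu_k$.
2. The guard product of $u$ failed earlier, while $u$ was live. This has probability at most $\chi_k$.
3. The probe product of $u$ failed earlier.

The third event is impossible for $k=0$, because $u$ is then not probed until stage $K$. For $k\ge1$, the injection $\phi_k$ is uniform and independent of everything in stages $0,\dots,k-1$. So $u$ is uniform on level $k-1$ and independent of those stages, and the third event has probability $\xi_{k-1}$.

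It follows that $\xi_k\le\xi_{k-1}+12\delta^2\nu_k$. Hence $\xi_k\le12S$ and $\chi_k\le6S$ for every $k$.

Now choose a hypothesis uniformly from any one level. Its probe product fails with probability at most $12S$. Conditionally on its being a guard, it is uniform among the guards for one level. Its guard product therefore fails while it is live with probability at most $6S$. By Proposition 1, its ending product fails with probability at most $6b^2T=3/32$. If none of these events occurs, it stays live throughout. Averaging over levels with their prior masses completes the proof. $\square$

## Appendix D: Proof of Proposition 4

The learner never sees a counterfeit label, which gives the first statement of part 1. Under $\mathbb Q$, the only factors in the likelihood of $\mathcal G_t$ that depend on $\theta$ belong to labels seen by the learner. This gives the second statement.

For part 2, $A_t'$ is $\mathcal G_{t-1}$-measurable and $Z_{t-1}>\frac14$ outside $W_{t-1}$. By part 1,
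$$B=\sum_t\mathbb E_{\mathbb Q}\big[Z_{t-1}(\theta^*)\,\ell_t(A'_t,\theta^*)\big]\ge\tfrac14\,\mathbb E_{\mathbb Q}\sum_t\beta_t.$$

For part 3, condition on $\mathcal G_\tau$. The parameter then has law $\pi_\tau$, and the learner continues to receive true labels. By the chain rule, $\mathbb E_{\mathbb Q}[\sum_{t>\tau}p_tI_t\mid\mathcal G_\tau]$ is the mutual information between $\theta^*$ and the rest of the learner's history, so it is at most $H$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathbb Q}\Big[\sum_{t>\tau}r_t\,\Big|\,\mathcal G_\tau\Big]\le\sqrt{2TH}.$$
The sum is empty when $\tau=T$, which gives the claim. $\square$

## Appendix E: Proof of Proposition 5

We first show that, for $t\le\tau$ and $W=W_{t-1}$,
$$r_t\le4\beta_t+2\sqrt{p_tV_t(W)}.\tag{10}$$
This is trivial in forced rounds. It follows from (6) if $\beta_t\ge\Delta_t(A'_t)/2$. By (8), the only remaining case is an unforced round with
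$$A'_t=0\qquad\text{and}\qquad\int_Wg_t^+\,d\pi_{t-1}>\tfrac12\Delta_t(0).$$

If $p_t=1$, then (7) and $\eta\le\frac18$ give $\frac38\Delta_t(0)\le\sqrt{V_t(W)/8}$. Hence $r_t\le2\Delta_t(0)\le2\sqrt{V_t(W)}$.

If $p_t<1$, then $\bar g_t<0$ and $p_t=\Delta_t(0)/|\bar g_t|$. Since $(g_t-\bar g_t)^2\ge4|\bar g_t|\,g_t^+$, we obtain $p_tV_t(W)\ge2\Delta_t(0)^2=r_t^2/2$. This proves (10).

Next we bound the information gathered after $\theta^*$ enters $W_t$. Work under $\mathbb Q$ in the filtration $\sigma(\theta^*)\vee\mathcal G_t$. Let $\zeta$ be the first $t\le\tau$ with $\theta^*\in W_t$, or $\infty$ if there is none. Then $\mathbb Q(\zeta<\infty)=\epsilon$.

By Bayes' rule, $X_t=1/\pi_t(\theta^*)\ge1$ is a martingale with mean $N$. The conditional expected decrease of $\log X_t$ in round $t$ is $p_t\,\mathrm{kl}(g_t(\theta^*),\bar g_t)$. Using (1), then telescoping, and then Jensen's inequality conditionally on $\{\zeta<\infty\}$,
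$$\mathbb E_{\mathbb Q}\sum_{t\le\tau}p_tV_t(W_{t-1})\le2\,\mathbb E_{\mathbb Q}\sum_{t>\zeta}p_t\,\mathrm{kl}(g_t(\theta^*),\bar g_t)\le2\,\mathbb E_{\mathbb Q}\big[\mathbb I\{\zeta<\infty\}\log X_\zeta\big]\le2\epsilon\log\frac N\epsilon.$$
The last expression is read as zero if $\epsilon=0$. Since $\epsilon\log(1/\epsilon)\le2\epsilon^{2/3}$, it is at most $2H\epsilon^{2/3}$. Summing (10), and applying the Cauchy–Schwarz inequality and part 2 of Proposition 4, completes the proof. $\square$

## Appendix F: Proof of Theorem 3

We write gains as pairs $(g_t(e_1),g_t(e_2))$. Put
$$\Lambda=8\log(32\rho),\qquad m=\Big\lfloor\frac{T}{2^{18}\rho^2\Lambda}\Big\rfloor,\qquad\delta=\sqrt{\Lambda/m},\qquad b=\frac1{8\sqrt T}.$$
The assumption on $T$ ensures $\delta\le\frac14$.

Two sequences share an opening of $m$ rounds with gains $(-\delta,-2\delta)$. Afterwards $\mathbf x^0$ has gains $(0,0)$ and $\mathbf x^1$ has gains $(b,-b)$. Clearly $OPT(\mathbf x^0)=0$. On $\mathbf x^1$, one can taste throughout the opening and compare the average label with $-3\delta/2$. By Hoeffding's inequality,
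$$OPT(\mathbf x^1)\le2\delta m+bTe^{-\Lambda/8}\le\frac{\sqrt T}{128\rho}.$$

Let $\nu$ be a policy's expected number of tastings in the opening when $\theta^*=e_1$. If $\delta^2\nu>\frac14$, then its regret on $\mathbf x^0$ is at least
$$\frac{\delta\nu}2\ge\frac1{8\delta}\ge\frac{c\sqrt T}{\rho\Lambda}.$$
If $\delta^2\nu\le\frac14$, then by (1) the divergence between its histories on $\mathbf x^1$ under $e_1$ and $e_2$ is at most $\delta^2\nu+4b^2T\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. Each round after the opening therefore costs at least $b/4$. The regret on $\mathbf x^1$ is at least $\sqrt T/64$, and so $\mathcal E_\rho\ge\sqrt T/128$.

This proves part 1. It also proves part 2 for TS and traditional IDS, since neither tastes in the opening.

For tunable IDS we use constant sequences and the bounds $V_t/2\le I_t\le V_t$ from (1). These bounds hold for either order of the arguments of $\mathrm{kl}$ in the definition of $I_t$.

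*Case $\lambda\le\frac15$.* Take gains $(\frac14,-\frac12)$. Under the prior, $\Delta_t(0)=\frac18$, $\Delta_t(1)=\frac14$ and $I_t\le\frac9{64}$. The objective is convex in $p$, and its derivative at $p=0$ is at least $\frac1{32}-\frac9{320}>0$. So the policy never tastes, and its regret is $T/8$. Traditional IDS is Priced IDS with $h_t=0$, so (5) and Proposition 4 with $\tau=0$ give $OPT\le\sqrt{2T\log2}$. By the assumption on $T$, we conclude that $\mathcal E_\rho\ge T/16$.

*Case $\lambda>\frac15$.* Take gains $(0,-b)$, so that $OPT=0$. If $q$ is the current posterior probability of $e_2$, then $\Delta_t(0)=0$, $\Delta_t(1)=qb$ and $I_t\ge q(1-q)b^2/2$. The policy tastes with probability at least $\min\{1,(1-q)/(20q)\}$, so its expected regret in this round is at least $b\min(q,1-q)/20$.

The histories under the two hypotheses have divergence at most $b^2T\le\frac12$, and hence total variation distance at most $\frac12$. This gives $\mathbb E\min(q,1-q)\ge\frac14$. The total regret is therefore at least $bT/80=\sqrt T/640$. $\square$

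## Appendix G: Proof of Theorem 4

In this appendix constants may depend on $d$ and $x_{\max}$. On the unit ball,
$$1-|g_t(\theta)|\ge c,\qquad c\,|x_t^\top(\theta-\theta')|\le|g_t(\theta)-g_t(\theta')|\le|x_t^\top(\theta-\theta')|.\tag{11}$$
Let $\Theta'$ be a $1/T$-net of the ball with at most $(3T)^d$ points.

**Information and forced rounds.** The mutual information between $\theta^*$ and a history is at most the expected divergence of the history's law given $\theta^*$ from any fixed law. Take that law to be the uniform mixture over $\Theta'$, and bound it below by its component nearest to $\theta^*$. With (11), this bounds the mutual information by $\log|\Theta'|+C$ for every prior. So Proposition 4 holds with $H=C\log T$.

Since $\omega_t\le1$, the usual elliptical potential calculation (Abbasi-Yadkori et al., 2011) gives
$$\sum_tA_t\omega_t\le2\sum_t\log(1+A_t\omega_t)=2\log\frac{\det\Sigma_T}{\det\Sigma_0}\le2d\log(1+T).\tag{12}$$

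**Counterfeit labels.** Let $\hat\theta_t$ minimise $\sum_{s\le t}A_s(Y_s-g_s(\theta))^2$ over $\Theta'$, and take $\hat g_t=g_t(\hat\theta_{t-1})$. We use the standard least-squares argument (Russo and Van Roy, 2013).

For $\theta\in\Theta'$, put $D_s=A_s(g_s(\theta)-g_s(\theta^*))$ and $\varepsilon_s=Y_s-g_s(\theta^*)$. By Hoeffding's lemma, $\exp(\frac14\sum_{s\le t} D_s\varepsilon_s-\frac1{32}\sum_{s\le t} D_s^2)$ is a supermartingale. So with probability at least $1-T^{-2}$, for all $t$ and all $\theta\in\Theta'$,
$$\sum_{s\le t}(D_s^2-2D_s\varepsilon_s)\ge\tfrac34\sum_{s\le t}D_s^2-8\log(T^2|\Theta'|).$$
The left side is the squared loss of $\theta$ minus that of $\theta^*$. It is at most $C$ at the net point nearest to $\theta^*$, and hence also at $\hat\theta_t$. By (11), $\|\hat\theta_t-\theta^*\|_{\Sigma_t}^2\le C\log T$.

The Cauchy–Schwarz inequality and (11) now give a constant $C_0$ such that the events
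$$E_t=\Big\{\Big(\frac{g_t(\theta^*)-\hat g_t}{1-|\hat g_t|}\Big)^2\le C_0\,\omega_t\log T\Big\}$$
all hold with probability at least $1-T^{-2}$. This is true under $\mathbb Q$ as well as $\mathbb P$.

**The rival's private evidence.** Let $U_t$ be the sum of $\omega_s$ over the unforced rounds $s\le t$ with $A'_s=1$. It is $\mathcal G_{t-1}$-measurable. Put
$$u_0=\frac1{4C_0\log^2T},\qquad\tau=\min\{t:U_t>u_0\}\wedge T.$$
Write $Z_t(\theta^*)/Z_{t-1}(\theta^*)=1+z_t$, and let $z'_t=z_t\,\mathbb I\{E_t,\ U_t\le u_0\}$. Under $\mathbb Q$, the $z'_t$ are martingale differences in the filtration $\sigma(\theta^*)\vee\mathcal G_t$. They satisfy the predictable bounds
$$(z'_t)^2\le C_0\log T\,(U_t-U_{t-1})\,\mathbb I\{U_t\le u_0\},$$
whose sum is at most $1/(4\log T)\le\frac14$.

By the maximal Azuma–Hoeffding inequality, all partial sums of the $z'_t$ exceed $-1$ with probability at least $1-T^{-2}$. Suppose this happens and every $E_t$ holds. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we then have $\log Z_t(\theta^*)\ge-\frac54>-\log4$ for all $t<\tau$. Therefore
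$$\mathbb Q(\theta^*\in W_{\tau-1})\le2T^{-2}.$$

**The regret.** Since $\ell_t\le1$, the last display and Proposition 4 give
$$D:=\mathbb E_{\mathbb Q}\sum_{t\le\tau}\Delta_t(A'_t)\le4B+\frac2T.$$
In unforced rounds $\Delta_t(1)>\kappa\omega_t$, so $\kappa u_0\,\mathbb Q(\tau<T)\le\kappa\,\mathbb E_{\mathbb Q}U_\tau\le D$. Combining (5), (6), (12) and part 3 of Proposition 4,
$$BR(\mathbf x,\varphi)\le2\kappa d\log(1+T)+\Big(2+\frac{\sqrt{2TH}}{\kappa u_0}\Big)D.$$
Choose $\kappa=8\sqrt{2TH}/(\rho u_0)$. The first term is then at most $C\sqrt T\log^{7/2}T/\rho$. As $\rho\ge16$, the second is at most $\rho D/4\le\rho B+\rho/(2T)$. Since $\rho\le\sqrt T$, taking the infimum over rivals completes the proof. $\square$
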